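# EFFICIENT ESTIMATION OF INTEGRAL FUNCTIONALS OF A BOUNDED DENSITY ON ELLIPSOIDS, WITHOUT A PRELIMINARY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

> Let $f$ be a density with values in a known compact interval, belonging to an ellipsoid with semi-axes $c_k$, and let $\phi$ have a Lipschitz second derivative on that interval. Laurent (1996) estimated $\int\phi(f,\cdot)$ efficiently when $kc_k^4\to0$ and, in addition, a preliminary estimator of $f$ converges polynomially faster than $n^{-1/6}$ in every $\mathbb L^q$, $2\le q<\infty$. We remove the second assumption for all uniformly bounded orthonormal bases. For a basis bounded in $\mathbb L^q$, $2\le q<\infty$, we obtain efficiency when $c_k=O(k^{-q/(4q-4)})$, and no smaller exponent works for all such bases. Both results follow from one condition on the Christoffel function of the basis. The basis does matter: on Legendre ellipsoids with $c_k=c_1k^{-s}$, when the uniform density satisfies the constraints strictly, the critical index is $1/3$ instead of $1/4$ for every such $\phi(f)$ which is not a polynomial. We also obtain rates below the critical index and for less smooth $\phi$, with exponents which cannot be improved in general.

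*Key words and phrases.* Integral functionals, projection methods, U-statistics, Christoffel function, asymptotic efficiency, entropy.

## 1. Introduction

Suppose that we observe a sample $X_1,\dots,X_n$ from an unknown density $f$ on a $\sigma$-finite measure space $(\mathcal X,\mu)$, and that we wish to estimate
$$T(f)=\int\phi(f(x),x)\,d\mu(x).$$
Let $(p_i)_{i\ge1}$ be a real orthonormal basis of $\mathbb L^2(\mu)$, let $a_i=\int fp_i$, and let $c_1\ge c_2\ge\dots>0$ tend to zero. Given $0\le a<b<\infty$, our model is the set
$$\mathcal F=\Big\{\text{densities } f:\ a\le f\le b,\ \sum_i a_i^2/c_i^2\le1\Big\},$$
which we assume to be nonempty.

Bickel and Ritov (1988) found that the critical smoothness for estimating $\int f^2$ on the line is $1/4$. Birgé and Massart (1995) extended this to smooth integral functionals on Hölder classes. For general ellipsoids, Laurent (1996) proved two theorems under a condition which amounts to
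$$kc_k^4\to0.\tag{1.1}$$
The first gives an efficient estimator of $\int f^2\psi$, whatever the basis. The second gives an efficient estimator of $T(f)$ for $\phi$ of class $C^3$, under a further assumption, called A2 there. It requires an estimator $\hat f$, based on $n$ observations, such that for some $\alpha>1/6$,
$$\sup_f E_f\|\hat f-f\|_q^l\le C(q,l)\,n^{-l\alpha}\qquad\text{for all }2\le q<\infty,\ l\ge1 .$$
Laurent checked A2 on Hölder classes. On the ellipsoids themselves it is restrictive. It fails for the cosine basis when $c_k=c_1k^{-s}$ with $s<1/2$, $c_1>1$ and $a<1<b$ (see the Appendix).

Later work has mostly concerned smoothness classes on $\mathbb R^d$. Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008) obtained the optimal rates below the critical Hölder smoothness. Adaptive estimators were given by Giné and Nickl (2008) for $\int f^2$, and by Mukherjee, Tchetgen Tchetgen and Robins (2015) for smooth $\phi$ on Hölder classes. Goldenshluger and Lepski (2020) treated integer powers of $f$ on Nikolskii classes. Densities which approach zero, for which the entropy is no longer a smooth functional, were studied by Berrett, Samworth and Yuan (2019), Han, Jiao, Weissman and Wu (2020) and Berrett and Samworth (2023).

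In the white noise model, Ibragimov, Nemirovskii and Khas'minskii (1986) gave conditions which involve only Kolmogorov widths, and so do not depend on the basis. These concern functionals which are smooth for the $\mathbb L^2$ norm, which $T$ generally is not. To our knowledge, it was not known whether A2 can be dispensed with on a general ellipsoid.

We show that the answer depends on the basis. Let
$$\Lambda_k(x)=\sum_{i\le k}p_i^2(x),\qquad \omega(u)=\sup_{k\ge1}\,\min\{c_k^2,\ \mu(\Lambda_k>u)\}.$$
The function $1/\Lambda_k$ is the Christoffel function. Our main result, Theorem 2, gives an efficient estimator of $T(f)$, uniformly over $\mathcal F$, when $\phi$ has a Lipschitz second derivative, (1.1) holds and
$$\omega(u)=O(u^{-1/2})\qquad\text{as }u\to\infty.\tag{1.2}$$
If $\Lambda_k\le Bk$, as for uniformly bounded bases and for the usual wavelets, then (1.2) follows from (1.1), so A2 can simply be deleted. For $c_k=O(k^{-s})$, Theorem 3 weakens the smoothness required of $\phi$ and gives rates below the critical index.

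Theorem 4 gives converses for three families of bases, when $\phi$ does not depend on $x$ and the uniform density satisfies the constraints strictly.

- For trigonometric bases with polynomially growing frequencies and $\phi''(1)\ne0$, condition (1.1) is necessary for uniform efficiency.
- For Haar systems and nonpolynomial $\phi$, the rate $n^{-1/2}$ requires (1.2) up to a factor $u^{\varepsilon}$.
- For Gegenbauer polynomials and nonpolynomial $\phi$, the critical index takes every value in $[1/4,1/2)$ as the weight varies.

In particular, Laurent's second theorem becomes false for general bases if A2 is deleted and nothing replaces it.

Here is the idea of the construction. We split $y\mapsto\phi(y,x)$ into pieces with frequencies of order $2^m$. The $m$th piece, evaluated at the projection of $f$ on $p_1,\dots,p_k$, can be estimated almost without bias wherever the noise level $(\Lambda_k(x)/n)^{1/2}$ is not much larger than $2^{-m}$. High frequencies therefore need coarse projections. They can afford them, because their second derivatives are small. We give each piece its own dimension $k$ and add the resulting U-statistics. No preliminary estimator is used and the sample is not split.

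Several ingredients are borrowed. The U-statistic of Section 2 extends Laurent's quadratic estimator, and for a monomial it is the projection analogue of the kernel statistic of Goldenshluger and Lepski (2020). Unbiased estimation of band-limited approximations, an idea which goes back to Kolmogorov, was used in Gaussian models by Lepski, Nemirovski and Spokoiny (1999) and Zhou and Li (2019). Our lower bounds use random signs, as in Birgé and Massart (1995), and priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Section 2 deals with polynomial integrands and Section 3 with general ones. The proofs are in Section 4. The Appendix compares (1.2) with A2.

## 2. Estimation of $\int Q(f)$ for a polynomial $Q$

Integrals and norms are taken with respect to $\mu$ or its powers. Derivatives of an integrand refer to its first variable. Let $K_k(x,x')=\sum_{i\le k}p_i(x)p_i(x')$, and let $S_k$ be the projection with kernel $K_k$. We allow $k=0$, with $K_0=0$ and $\Lambda_0=0$. Note that
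$$\int K_k^2(x,x')\,d\mu(x')=\Lambda_k(x),\qquad\int\Lambda_k=k .$$

Write $(P_n-P)h=n^{-1}\sum_lh(X_l)-\int hf$. For a statistic $\hat T$ and an integrand $\phi$, put
$$\Delta_f(\hat T,\phi)=\Big(E_f\Big[\hat T-\int\phi(f,\cdot)-(P_n-P)\phi'(f,\cdot)\Big]^2\Big)^{1/2}.$$
This quantity is subadditive in the pair $(\hat T,\phi)$.

Let $Q(y,x)=\sum_{j=1}^n\psi_j(x)y^j$, where the $\psi_j$ are bounded and measurable. Fix $k\ge0$ and $u>0$, and let $G=\{\Lambda_k\le u\}$. We discard the complement of $G$, where the empirical projection is too noisy. On $G$ we want a bias which is quadratic in $f-S_kf$. So we look for a statistic with expectation
$$\int_G\big[Q(S_kf,\cdot)+Q'(S_kf,\cdot)(f-S_kf)\big]=\sum_{j=1}^n\int_G\psi_j\big[j(S_kf)^{j-1}f-(j-1)(S_kf)^j\big].\tag{2.1}$$

For a bounded function $\psi$ vanishing outside $G$, define the symmetric kernels
$$V_j\psi(x_1,\dots,x_j)=\sum_{l=1}^j\psi(x_l)\prod_{l'\ne l}K_k(x_l,x_{l'}),$$
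$$I_j\psi(x_1,\dots,x_j)=\int\psi(x)\prod_{l=1}^jK_k(x,x_l)\,d\mu(x).$$
The operator $I_1=S_k$ will only be applied to elements of $\mathbb L^2$. Let $U_nh$ be the average of $h(X_{l_1},\dots,X_{l_j})$ over distinct indices. The estimator is
$$\hat U(Q;k,u)=\sum_{j=1}^nU_nV_j(\psi_j1_G)-\sum_{j=2}^n(j-1)\,U_nI_j(\psi_j1_G).\tag{2.2}$$

**THEOREM 1.** *Let $f\le b$ be a density. Let $A,\sigma>0$ and $\ell\ge1$ satisfy $\sigma^2u\le\ell n$ and*
$$|Q^{(r)}(y,x)|\le A\sigma^r\qquad\text{for all }r\ge0,\ x\in\mathcal X,\ |y|\le\max(b,\sqrt{bu}).\tag{2.3}$$
*If $N\ge\max(1,\int_G\Lambda_k)$, then*
$$\Delta_f\big(\hat U(Q;k,u),Q\big)\le4A\Big[\sigma^2\|f-S_kf\|_2^2+\mu(\Lambda_k>u)+\sigma^2e^{11b\ell}\frac{\sqrt N}{n}\Big].$$

**COMMENTS.** When $Q=\psi y^2$ and $G=\mathcal X$, (2.2) is the estimator of Laurent (1996, Theorem 1). The bound above does not depend on the degree of $Q$. It also measures $f-S_kf$ only in $\mathbb L^2$, which is the norm controlled by the ellipsoid.

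## 3. Estimation of $\int\phi(f)$

### 3.1. Main results

For $2<\beta\le3$, we use the following assumption.

**S($\beta$).** The function $\phi$ is measurable on $[a,b]\times\mathcal X$ and $\int|\phi(a,\cdot)|<\infty$. The derivatives $\phi'$ and $\phi''$ exist and are bounded, and $|\phi''(y,x)-\phi''(z,x)|\le C|y-z|^{\beta-2}$ for all $x,y,z$.

Thus S(3) holds if $\phi(a,\cdot)$ is integrable and $\phi$ has three bounded derivatives. We call $\hat T_n$ *efficient on* $\mathcal F$ if
$$\sup_{f\in\mathcal F}\Delta_f(\hat T_n,\phi)=o(n^{-1/2}).$$
This implies
$$\sqrt n\,(\hat T_n-T(f))\to\mathcal N(0,C(f,\phi)),\qquad\sup_{f\in\mathcal F}\big|nE_f(\hat T_n-T(f))^2-C(f,\phi)\big|\to0,$$
where $C(f,\phi)=\int\phi'(f,\cdot)^2f-(\int\phi'(f,\cdot)f)^2$ is the nonparametric information bound [Laurent (1996), Appendix]. The minimax risk is
$$R_n=\inf_{\hat T}\sup_{f\in\mathcal F}\big(E_f(\hat T-T(f))^2\big)^{1/2}.$$

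To build the estimator, we first extend $\phi$ to the whole line. Subtract $\phi(a,x)$, and continue the result by its second order Taylor polynomials at $a$ and $b$. Multiply by a smooth compactly supported function of $y$ equal to 1 on $[0,b]$. Finally, subtract the value at $y=0$. This value is zero if $a=0$. If $a>0$, it is bounded and $\mu(\mathcal X)\le1/a$. So these operations change $T$ by a known finite constant and leave $\phi'$ unchanged on $[a,b]$. We may therefore assume that $\phi$ is bounded on $\mathbb R\times\mathcal X$, that the derivative bounds of S($\beta$) hold there, and that $\phi(0,\cdot)=0$.

Let $W$ be a real Schwartz function whose Fourier transform $\int e^{-ity}W(y)\,dy$ equals 1 near 0 and vanishes outside $[-1,1]$. Put $W_m(y)=2^mW(2^my)$. With convolution in the variable $y$, define
$$\phi_0=W_0*\phi,\qquad\phi_m=(W_m-W_{m-1})*\phi\quad(m\ge1),\qquad Q_m(y,x)=\sum_{j=1}^n\phi_m^{(j)}(0,x)\frac{y^j}{j!}.$$
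Let $J$ be the least integer with $2^{J(\beta-1)}\ge n$. Given $1\le\ell\le\log n$ and integers $k_0,\dots,k_J\ge0$, set
$$u_m=\ell n4^{-m},\qquad\hat T_n=\sum_{m=0}^J\hat U(Q_m;k_m,u_m).\tag{3.1}$$
The choices of $\ell$ and $k_m$ are deterministic and are given in the proofs.

**THEOREM 2.** *Assume* S(3).

(i) *If $kc_k^4\to0$ and $\omega(u)=O(u^{-1/2})$, then an estimator of the form* (3.1) *is efficient on $\mathcal F$.*

(ii) *If $\mu$ is finite and $\omega(u)=O(u^{-\rho})$ with $0<\rho\le1/2$, then $R_n=O(n^{-\rho})$.*

To check the assumption on $\omega$, we introduce a scale of conditions on the basis, indexed by $\theta\in[0,1]$.

**B($\theta$).** There is $B\ge1$ such that $\mu(\Lambda_k>u)\le(Bk/u)^{1/\theta}$ for all $k$ and $u$. For $\theta=0$, this means that $\Lambda_k\le Bk$ almost everywhere.

If $\sup_i\|p_i\|_q<\infty$ with $2\le q\le\infty$, then $\|\Lambda_k\|_{q/2}=O(k)$, and Markov's inequality gives B($2/q$). In particular every basis satisfies B(1), with $B=1$. By considering $Bk<u$ and $Bk\ge u$ separately, one sees that B($\theta$) implies B($\theta'$) for $\theta\le\theta'\le1$.

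**COROLLARY 1.** *Under* S(3)*, an efficient estimator on $\mathcal F$ exists in each of the following cases:*

(i) B(0) *holds and $kc_k^4\to0$;*

(ii) B($\theta$) *holds with $0<\theta\le1$, and $c_k=O(k^{-1/(4-2\theta)})$.*

*Case* (ii) *covers every basis bounded in $\mathbb L^q$, $2\le q<\infty$, when $c_k=O(k^{-q/(4q-4)})$.*

When the semi-axes decrease like a power, we can also treat less smooth integrands.

**THEOREM 3.** *Assume* S($\beta$)*,* B($\theta$) *and $c_k=O(k^{-s})$, where $2<\beta\le3$, $0\le\theta\le1$ and $s>0$. Let*
$$\rho=\min\Big\{\frac{2s}{1+2s\theta},\ \frac{\beta s}{1+2s}\Big\}.\tag{3.2}$$
*Then $R_n=O(n^{-\rho}+n^{-1/2})$. Moreover, an estimator of the form* (3.1) *is efficient on $\mathcal F$ if*
$$s>\frac14,\qquad s\ge\frac1{4-2\theta},\qquad\beta\ge1+\frac1{2s}.$$

**COMMENTS.**

1. B(0) holds for the trigonometric basis in any dimension and any order. It also holds for periodized, bounded, compactly supported wavelets ordered by level. For these bases, Corollary 1(i) gives the conclusion of Laurent's Theorem 2 without A2, and uniformly in $f$.

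2. Laurent's proof uses A2 only for $q\le3$. On isotropic Sobolev balls strictly above the critical smoothness, this weaker requirement can be met by wavelet thresholding [Donoho, Johnstone, Kerkyacharian and Picard (1996)]. The Appendix gives ellipsoids covered by Corollary 1 on which no estimator meets it.

3. The estimator of Theorem 2(i) remains efficient if all the $c_k$ are multiplied by a constant. Indeed, this only multiplies the bounds on $\|f-S_kf\|_2^2$ in its proof by a constant.

### 3.2. Lower bounds

In this subsection we assume that
$$\mu(\mathcal X)=1,\quad p_1=1,\quad c_1>1,\quad a<1<b,\quad\phi(y,x)=\phi(y)\text{ with }\phi\in C^2[a,b].\tag{3.3}$$
We consider three families of bases.

A *trigonometric basis* is the real trigonometric system on $[0,1]^d$, listed in any order for which the frequency of $p_k$ grows at most polynomially in $k$.

A *Haar system* on $[0,1]$ comes from partitions $\mathcal P_k$ into $k$ intervals, with mesh tending to zero. The partition $\mathcal P_{k+1}$ is obtained by cutting one interval of $\mathcal P_k$ at an arbitrary interior point, and $p_1,\dots,p_k$ span the step functions on $\mathcal P_k$. In these two cases $\mu$ is Lebesgue measure.

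The *Gegenbauer basis* with real parameter $D\ge1$ consists of the polynomials $p_i$ of degree $i-1$ which are orthonormal for the probability measure proportional to $(1-x^2)^{D/2-1}dx$ on $[-1,1]$. For $D=1$ it becomes the cosine basis after the substitution $x=\cos t$. For $D=2$ it is the Legendre basis.

**THEOREM 4.** *Assume* (3.3)*, and let $\varepsilon>0$.*

(i) *For a trigonometric basis and $\phi''(1)\neq0$, an efficient estimator on $\mathcal F$ can exist only if $kc_k^4\to0$.*

(ii) *For a Haar system and any $\phi$ which is not a polynomial,*
$$\omega(n^{1+\varepsilon})=O(R_n+1/n).$$

(iii) *The Gegenbauer basis satisfies* B($\theta$) *with $\theta=1-1/D$. Let $c_k=c_1k^{-s}$ with $0<s<1/2$. If $\phi$ is not a polynomial, then for large $n$,*
$$R_n\ge n^{-2s/(1+2s\theta)-\varepsilon}.$$
*If $\phi(y)=|y-1|^\beta$ with $2<\beta\le3$, then $R_n\ge n^{-\rho-\varepsilon}$ for large $n$, where $\rho$ is given by* (3.2).

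**COMMENTS.**

1. Let $\phi$ satisfy S(3) and not be a polynomial. Theorems 2(ii) and 4(ii) determine the minimax exponent, up to the value $1/2$, for every Haar system and every ellipsoid satisfying (3.3):
$$\sup\{\rho\le\tfrac12:R_n=O(n^{-\rho})\}=\sup\{\rho\le\tfrac12:\omega(u)=O(u^{-\rho})\}.$$

2. For the same $\phi$ and the Gegenbauer ellipsoids with $D>1$, there is an efficient estimator if $s\ge D/(2D+2)$. Otherwise no estimator has the rate $n^{-1/2}$.

3. By (4.7) below, the Gegenbauer basis is bounded in $\mathbb L^q$ when $\theta<2/q$. Letting $\theta$ increase to $2/q$ shows that the exponent $q/(4q-4)$ in Corollary 1 cannot be lowered. In particular, $1/2$ is the smallest index which works for all bases.

4. Since $|y-1|^\beta$ satisfies S($\beta$), the exponent (3.2) cannot be improved under the assumptions of Theorem 3 when it is below $1/2$. For $\theta=1$, let $D\to\infty$. We do not determine the factors $n^{o(1)}$ in this range.

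### 3.3. Entropy estimation

Take $\phi(y)=y\log y$, with $0<a<1<b$ and $c_1>1$. Then S(3) holds and $C(f,\phi)=\operatorname{Var}\log f(X_1)$.

**EXAMPLE 1.** Order the trigonometric system on $[0,1]^d$ by increasing values of $\Pi(\nu)=\prod_j(1+|\nu_j|)$, where $\nu$ is the frequency. Let $\Pi_k$ be the value attached to $p_k$. The ellipsoid with $c_k=c_1\Pi_k^{-s}$ is the Sobolev ball of mixed smoothness $s$.

For an integer $t\ge1$, the number of $\nu\in\mathbb Z^d$ with $\Pi(\nu)\le t$ lies between $t$ and $Ct\log^{d-1}(2t)$. Hence $k^{1-o(1)}\le\Pi_k\le k$. By Corollary 1 and Theorem 4(i), the entropy has an efficient estimator on $\mathcal F$ if and only if $s>1/4$, in every dimension.

By Comment 3 of Section 3.1, the estimator built for the semi-axes $k^{-1/4}/\log(k+1)$ is efficient for all $s>1/4$ and all radii at once. Moreover, if $1/s=\sum_j1/s_j$, the weighted arithmetic–geometric mean inequality gives $\Pi(\nu)^{2s}\le\sum_j(1+|\nu_j|)^{2s_j}$. So the same estimator is efficient on every anisotropic Sobolev ball with $\sum_j1/s_j<4$, without knowledge of the $s_j$. By Lemma 1 of Laurent (1996), these balls contain the Hölder classes of Corollary 1 of that paper.

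**EXAMPLE 2.** Take the Legendre basis and $c_k=c_1k^{-s}$. The entropy has an efficient estimator if $s\ge1/3$, whereas
$$R_n=n^{-2s/(1+s)+o(1)}\qquad\text{if }0<s<1/3 .$$
Thus, for $1/4<s<1/3$, the entropy cannot be estimated at the rate $n^{-1/2}$. Yet $f$ is bounded above and below, and $\int f^2$ can be estimated efficiently by Laurent's first theorem.

## 4. Proofs

The letters $C$ and $c$ denote positive constants which do not depend on $n$ or $f$.

### 4.1. Proof of Theorem 1

Write $f_k=S_kf$, $\delta=\|f-f_k\|_2$ and $\hat U=\hat U(Q;k,u)$. On $G$ we have $|f_k|\le\Lambda_k^{1/2}\|f\|_2\le\sqrt{bu}$. Hence the functions $\gamma_r=1_GQ^{(r)}(f_k,\cdot)$ satisfy $|\gamma_r|\le A\sigma^r$.

The function $\psi(x_1)\prod_{l=2}^rK_k(x_1,x_l)$ has squared norm $\int\psi^2\Lambda_k^{r-1}$ in $\mathbb L^2(\mu^r)$. Applying the projection $S_k$ in the first variable turns it into $I_r\psi$. Therefore
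$$\|V_r\psi\|_2\le r\Big(\int\psi^2\Lambda_k^{r-1}\Big)^{1/2},\qquad\|I_r\psi\|_2\le\Big(\int\psi^2\Lambda_k^{r-1}\Big)^{1/2}.\tag{4.1}$$
In particular $\hat U$ has a finite variance. The uses of Fubini's theorem below are justified by the bounds $|K_k(x,x')|^2\le\Lambda_k(x)\Lambda_k(x')$, $\int|K_k(x,\cdot)|f\le(b\Lambda_k(x))^{1/2}$, and $\int_G\Lambda_k^{j/2}<\infty$ for $j\ge2$.

*Hoeffding's decomposition.* Let $h_j$ be the kernel of order $j$ in (2.2). Integrating $j-r$ of its variables against $f$, for $1\le r\le j$, gives
$$h_{j,r}=V_r\big(1_G\psi_jf_k^{j-r}\big)+I_r\Big(1_G\psi_j\big[(j-r)f_k^{j-r-1}f-(j-1)f_k^{j-r}\big]\Big),$$
where terms with a zero coefficient are omitted. Integrating all the variables shows that $E\hat U$ equals (2.1). Writing $j-1=(j-r)+(r-1)$, we obtain
$$H_r:=\sum_{j=r}^n\frac{j!}{(j-r)!}h_{j,r}=V_r\gamma_r+I_r\big[\gamma_{r+1}(f-f_k)-(r-1)\gamma_r\big].\tag{4.2}$$

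Let $\bar H_r$ be obtained by centering $H_r$ in each variable. Hoeffding's decomposition [Serfling (1980), Chapter 5], applied to each $U_nh_j$, gives
$$\hat U=E\hat U+(P_n-P)H_1+\sum_{r=2}^n\frac1{r!}U_n\bar H_r .$$
The terms are orthogonal, and $E(U_n\bar H_r)^2\le\binom nr^{-1}b^r\|H_r\|_2^2$.

*The bias.* By (2.1), (2.3) and Taylor's formula,
$$\Big|E\hat U-\int Q(f,\cdot)\Big|\le\tfrac12A\sigma^2\delta^2+A\mu(G^c).$$

*The linear term.* By (4.2), $H_1=\gamma_1+S_k[\gamma_2(f-f_k)]$. So
$$\|H_1-Q'(f,\cdot)\|_2\le2A\sigma^2\delta+A\sigma\mu(G^c)^{1/2}.$$
The standard deviation of $(P_n-P)(H_1-Q'(f,\cdot))$ is at most $\sqrt{b/n}$ times this. It is therefore at most
$$A\sigma^2\delta^2+A\mu(G^c)+2A\sigma^2b/n .$$

*The terms of higher order.* Let $r\ge2$. We have $\Lambda_k\le u$ on $G$ and $\int_G\Lambda_k\le N$. Thus (4.1) and (4.2) give
$$\|H_r\|_2\le A\sigma^2\Big[(2r-1)(\sigma^2u)^{(r-2)/2}\sqrt N+(\sigma^2u)^{(r-1)/2}\delta\Big]\le A\sigma^2(4\ell n)^{r/2}\Big[\frac{\sqrt N}n+\frac\delta{\sqrt n}\Big].$$
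Also $n!/(n-r)!\ge(n!)^{r/n}\ge(n/e)^r$. It follows that
$$E\Big(\sum_{r=2}^n\frac1{r!}U_n\bar H_r\Big)^2\le A^2\sigma^4\Big[\frac{\sqrt N}n+\frac\delta{\sqrt n}\Big]^2\sum_{r\ge2}\frac{(4eb\ell)^r}{r!}.$$
We have $e^{2eb\ell}\delta/\sqrt n\le\delta^2+e^{4eb\ell}/n$ and $4e<11$. So the square root of the right side is at most $A\sigma^2[\delta^2+2e^{11b\ell}\sqrt N/n]$.

Adding the three bounds and using $b\le e^{11b\ell}$ proves the theorem. □

### 4.2. Proof of Theorem 2

We begin with a bound which is valid for every basis.

**LEMMA 1.** *Assume* S($\beta$)*. Let $\hat T_n$ be given by* (3.1)*, and let $N\ge1$ satisfy $N\ge\min(k_m,u_m\mu(\mathcal X))$ for all $m\le J$. For $n\ge n_0$ and every density $f$ with values in $[a,b]$,*
$$\Delta_f(\hat T_n,\phi)\le C\Big[\Sigma_1+\Sigma_2+e^{44b\ell}\frac{\sqrt N}n\Big],$$
*where*
$$\Sigma_1=\sum_{m=0}^J2^{-m(\beta-2)}\sum_{i>k_m}a_i^2,\qquad\Sigma_2=\sum_{m=0}^J2^{-m\beta}\mu(\Lambda_{k_m}>u_m).$$
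*The constants $C$ and $n_0$ do not depend on $\ell$, $N$ or the $k_m$.*

**PROOF.** All bounds are uniform in $x$. We have $\int W=1$, and the other moments of $W$ vanish. Taylor's formula then gives
$$\|W_m*\phi-\phi\|_\infty\le C2^{-m\beta},\qquad\|W_m*\phi'-\phi'\|_\infty\le C2^{-m(\beta-1)}.\tag{4.3}$$
Hence $\|\phi_m\|_\infty\le A_m:=C2^{-m\beta}$.

Bernstein's inequality states that $\|h'\|_\infty\le\sigma\|h\|_\infty$ for a bounded function $h$ with spectrum in $[-\sigma,\sigma]$. It gives $\|\phi_m^{(r)}\|_\infty\le A_m2^{mr}$ for all $r$.

Let $e_m=Q_m-\phi_m+\phi_m(0,\cdot)$. Suppose that $2^m|y|\le n/8$ and $0\le r\le n$. By Taylor's formula and the inequality $z^j/j!\le2^{-j}e^{2z}$ for $z\ge0$,
$$|e_m^{(r)}(y,x)|\le A_m2^{mr}\frac{(n/8)^{n+1-r}}{(n+1-r)!}\le A_m2^{(m+1)r}e^{-n/3}.\tag{4.4}$$
Since $\beta>2$, we have for $m\le J$ and $n\ge n_0$,
$$2^m\max(b,\sqrt{bu_m})\le\max\big(2bn^{1/(\beta-1)},\sqrt{bn\log n}\big)\le n/8 .$$
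So $Q_m$ satisfies (2.3) with $u=u_m$, $A=3A_m$ and $\sigma=2^{m+1}$. Here $\sigma^2u_m=4\ell n$, and the integral of $\Lambda_{k_m}$ over $\{\Lambda_{k_m}\le u_m\}$ is at most $N$.

Apply Theorem 1 with $4\ell$ in place of $\ell$, and sum over $m$. As $\sum_m2^{-m(\beta-2)}<\infty$, this gives the required bound for $\Delta_f(\hat T_n,\sum_mQ_m)$.

It remains to consider $\phi^*=\phi-\sum_{m\le J}Q_m$. It vanishes at $y=0$, and its derivative is $\phi'-W_J*\phi'-\sum_{m\le J}e_m'$. By (4.3), (4.4) and the choice of $J$, this derivative is bounded by $C/n$ on $[0,b]$. Hence $|\int\phi^*(f,\cdot)|\le C/n$ and $|(P_n-P)(\phi^*)'(f,\cdot)|\le C/n$. Subadditivity completes the proof. □

We now take $\beta=3$ and suppose that $\omega(u)=O(u^{-\rho})$, with $0<\rho\le1/2$. Since $\omega\le c_1^2$, there is $B_0$ such that $\omega(u)\le B_0u^{-\rho}$ for all $u>0$. Let
$$k_m^*=\#\{i:\ c_i^2>B_0u_m^{-\rho}\}.$$
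We first bound $\Sigma_1$ and $\Sigma_2$ for $k_m=k_m^*$. We shall use the inequality $2^{-m}u_m^{-\rho}\le(\ell n)^{-\rho}$.

If $k_m^*\ge1$, then $c_{k_m^*}^2>\omega(u_m)$. The definition of $\omega$ then forces $\mu(\Lambda_{k_m^*}>u_m)\le B_0u_m^{-\rho}$. This also holds if $k_m^*=0$. Therefore
$$\Sigma_2\le B_0\sum_m8^{-m}u_m^{-\rho}\le2B_0(\ell n)^{-\rho}.$$

Next fix $i$, and let $m_i$ be the least $m\le J$ with $k_m^*<i$, if there is one. Then $c_i^2\le B_0u_{m_i}^{-\rho}$, so
$$\sum_{m:\,k_m^*<i}2^{-m}\le2\cdot2^{-m_i}\le2B_0c_i^{-2}(\ell n)^{-\rho}.$$
Multiplying by $a_i^2$ and summing over $i$ gives $\Sigma_1\le2B_0(\ell n)^{-\rho}$ on $\mathcal F$.

For (ii), take $\ell=1$, $k_m=k_m^*$ and $N=\max(1,n\mu(\mathcal X))$. Lemma 1 gives $\Delta_f(\hat T_n,\phi)\le Cn^{-\rho}$. The linear term has standard deviation $O(n^{-1/2})$, and (ii) follows.

For (i), we have $\rho=1/2$. Let $N$ be the least positive integer with $c_{N+1}^4\le N/n^2$. By (1.1), for each $\eta>0$ the integer $\lceil\eta n\rceil$ satisfies this inequality when $n$ is large. Thus $N/n\to0$. For large $n$, take
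$$\ell=\sqrt{\log(n/N)},\qquad k_m=\min(k_m^*,N).$$
Truncating at $N$ does not increase $\Sigma_2$. It adds at most $2c_{N+1}^2\le2\sqrt N/n$ to $\Sigma_1$. By Lemma 1,
$$\sqrt n\,\sup_{f\in\mathcal F}\Delta_f(\hat T_n,\phi)\le C\big[\ell^{-1/2}+e^{44b\ell-\ell^2/2}\big],$$
which tends to zero because $\ell\to\infty$. □

### 4.3. Proof of Corollary 1

In case (i), $\mu(\Lambda_k>u)>0$ implies $k>u/B$, and then $c_k^2\le Ck^{-1/2}\le Cu^{-1/2}$.

In case (ii), let $s=1/(4-2\theta)$. Then $s>1/4$, so (1.1) holds, and $4s-1=2s\theta$. If $k\ge u^{1/(4s)}$, then $c_k^2\le Cu^{-1/2}$. For smaller $k$,
$$\mu(\Lambda_k>u)\le Cu^{(1-4s)/(4s\theta)}=Cu^{-1/2}.$$
In both cases (1.2) holds and Theorem 2(i) applies. □

### 4.4. Proof of Theorem 3

Put
$$\lambda=\frac{\beta-2}{2s},\qquad\theta_0=\frac{2-\lambda}\beta<1 .$$
Then $2s/(1+2s\theta_0)=\beta s/(1+2s)$. Replacing $\theta$ by $\max(\theta,\theta_0)$ preserves B($\theta$) and the value of $\rho$. We may thus assume that $\theta\ge\theta_0$ and $\rho=2s/(1+2s\theta)$.

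Let $\Gamma=J+1$ if $\theta=\theta_0$, and $\Gamma=1$ otherwise. Choose
$$N=\lceil n^{2/(1+4s)}\rceil,\qquad\kappa^{1+2s\theta}=\frac{\ell n}{B\Gamma^\theta},\qquad k_m=\min\big(N,\lfloor\kappa2^{-m\lambda}\rfloor\big).$$
If $k_m<i\le N$, then $2^{-m(\beta-2)}<(i/\kappa)^{2s}$. Summing over $m$ first, we get
$$\Sigma_1\le C\sum_{i>N}a_i^2+C\kappa^{-2s}\sum_ii^{2s}a_i^2\le C(N^{-2s}+\kappa^{-2s}).$$

If $\theta=0$, then $\lambda\ge2$. So $Bk_m\le u_m$ and $\Sigma_2=0$. If $\theta>0$, then
$$\Sigma_2\le\Big(\frac{B\kappa}{\ell n}\Big)^{1/\theta}\sum_{m=0}^J2^{-m\beta(1-\theta_0/\theta)}\le C\,\Gamma\Big(\frac{B\kappa}{\ell n}\Big)^{1/\theta}=C\kappa^{-2s}.$$
Lemma 1 now gives
$$\sup_{f\in\mathcal F}\Delta_f(\hat T_n,\phi)\le C\Big[(\ell n/\Gamma^\theta)^{-\rho}+e^{44b\ell}\,n^{-4s/(1+4s)}\Big].\tag{4.5}$$

Take $\ell=\log n/\log\log n$. We have $\Gamma=O(\log n)$, and $\Gamma=1$ when $\theta=1$. Hence $\ell/\Gamma^\theta\to\infty$, and (4.5) is
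$$o(n^{-\rho})+n^{-4s/(1+4s)+o(1)}.$$

If $s>1/4$, the second term is $o(n^{-1/2})$. This gives the bound on $R_n$. It also gives efficiency when $\rho\ge1/2$, which is equivalent to the last two conditions of the theorem.

If $s\le1/4$, then $\rho\le2s\le4s/(1+4s)$. One of these inequalities is strict unless $s=1/4$ and $\theta=0$, and then the second term is $o(n^{-\rho})$. In the remaining case we take $\ell=1$, and (4.5) is $O(n^{-1/2})$. □

### 4.5. Proof of Theorem 4

*Proof of* (i). Suppose that $nc_n^4\ge c$ along a subsequence, to which we restrict $n$. Let
$$h=\eta n^{-3/4}\sum_{i=2}^n\epsilon_ip_i,$$
where the $\epsilon_i$ are independent random signs. For a small fixed $\eta>0$, the function $1+h$ belongs to the ellipsoid, since $c_1>1$.

By Hoeffding's inequality, $|h(x)|>n^{-1/5}/2$ has probability at most $2\exp(-cn^{1/10})$ for each $x$. The Lipschitz constant of $h$ is bounded by a power of $n$. A union bound over a grid shows that the event $\Omega=\{\|h\|_\infty\le n^{-1/5}\}$ has probability tending to 1. For large $n$, uniformly on $\Omega$, we have $1+h\in\mathcal F$, $C(1+h,\phi)=o(1)$ and
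$$\sqrt n\,\big(T(1+h)-T(1)\big)=\tfrac12\phi''(1)\eta^2+o(1).\tag{4.6}$$

Draw $h$ conditionally on $\Omega$, and then draw the sample from $1+h$. Let $Z$ be the marginal density of the sample. With $\tilde h$ an independent copy of $h$,
$$\int Z^2\,d\mu^n=E(1+\langle h,\tilde h\rangle)^n\le P(\Omega)^{-2}\cosh^{n-1}(\eta^2n^{-1/2})\le C .$$

Let $\hat T_n$ be efficient. Since $C(1,\phi)=0$, we have $nE_1(\hat T_n-T(1))^2\to0$. By the Cauchy–Schwarz inequality, $\sqrt n\,|\hat T_n-T(1)|\to0$ in mean under the mixture. Efficiency also gives $\sqrt n\,|\hat T_n-T(1+h)|\to0$ in mean. This contradicts (4.6). □

The other two parts rest on the following lemma.

**LEMMA 2.** *Let $a<1<b$ and $0<\varepsilon\le1$, and let $\phi\in C^2[a,b]$ not be a polynomial. There are constants $c,M_0,n_0$ and a nonzero Lipschitz function $g$, vanishing outside $(0,1)$, with $|g|\le1$ and $\int g=0$, for which the following holds. Let $n\ge n_0$, and let the integer $M$ and the real numbers $v,\tau$ satisfy*
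$$M_0\le M\le v\le n^2,\qquad0<\tau\le1,\qquad n\tau^2/v\le n^{-\varepsilon}.$$
*Suppose that either $\tau=1$ or $\phi(y)=|y-1|^\beta$. Then the functions*
$$f_\xi(z)=1+\tau\sum_{j=1}^M\xi_j\,g(vz-j+1),\qquad\xi\in[a-1,b-1]^M,$$
*are Lebesgue densities on $[0,1]$ with values in $[a,b]$, and every estimator, randomized or not, satisfies*
$$\sup_\xi E_{f_\xi}\big(\hat T-T(f_\xi)\big)^2\ge(c\,\tau^\beta M/v)^2 .$$

**PROOF.** Let $L=\lceil6/\varepsilon\rceil$ and $\chi(t)=\phi(1+t)-\phi(1)-t\phi'(1)$. Since $\chi$ is not a polynomial on $[a-1,b-1]$, one of its divided differences of order $L+1$ is nonzero. That divided difference is a finitely supported signed measure which annihilates the polynomials of degree at most $L$. Normalizing its positive and negative parts gives probability measures $\nu_0,\nu_1$ on $[a-1,b-1]$. They have the same moments up to order $L$, and $\int\chi\,d\nu_0\ne\int\chi\,d\nu_1$.

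For $0<\eta<1/2$, let $\zeta:\mathbb R\to[0,1]$ be Lipschitz, equal to 1 on $[\eta,1-\eta]$ and to 0 outside $(0,1)$. Put
$$g(z)=\zeta\Big(\frac z\eta\Big)-\frac\eta{1-\eta}\,\zeta\Big(\frac{z-\eta}{1-\eta}\Big),\qquad\Psi(t)=\int_0^1\chi(tg(z))\,dz .$$
Then $\int g=0$, and for small $\eta$ all the $f_\xi$ take their values in $[a,b]$. Moreover $\Psi=\eta\chi+O(\eta^2)$ uniformly. Fix $\eta$ so small that $d_0=|\int\Psi\,d\nu_1-\int\Psi\,d\nu_0|>0$.

In both cases of the lemma,
$$T(f_\xi)=\phi(1)+\frac{\tau^\beta}v\sum_{j=1}^M\Psi(\xi_j).$$
The means of $T(f_\xi)$ under the priors $\nu_0^{\otimes M}$ and $\nu_1^{\otimes M}$ differ by $d_n=d_0\tau^\beta M/v$. If $M_0$ is large, Chebyshev's inequality shows that under each prior $T(f_\xi)$ is within $d_n/4$ of its mean with probability at least $7/8$.

Let $\mathbb P_0,\mathbb P_1$ be the two marginal laws of the sample. Call $[(j-1)/v,j/v)$, for $j\le M$, the $j$th cell. The allocation of the observations to the cells and to the rest of $[0,1]$ has a law which does not depend on $\xi$. Given the allocation, the cells are independent under $\mathbb P_i$, and the observations outside them are uniform. The $n_j$ rescaled positions in cell $j$ have density
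$$h_i(z_1,\dots,z_{n_j})=\int\prod_{l\le n_j}\big(1+\tau tg(z_l)\big)\,d\nu_i(t).$$

Expand the product. The functions $\prod_{l\in S}g(z_l)$ are orthogonal for distinct sets $S$, and the terms with $|S|\le L$ cancel in $h_1-h_0$. Since $|t|\le b$,
$$\|h_1-h_0\|_2^2\le4\sum_{r>L}\binom{n_j}r(b\tau)^{2r}.$$
Also $E\binom{n_j}r\le(n/v)^r/r!$. Total variation is subadditive over products, so Jensen's inequality gives
$$d_{TV}(\mathbb P_0,\mathbb P_1)\le M\Big(\sum_{r>L}\frac{(b^2n^{-\varepsilon})^r}{r!}\Big)^{1/2}\le e^{b^2/2}\,n^{2-\varepsilon L/2}\le\frac14$$
for $n\ge n_0$.

The test which selects the prior mean closer to $\hat T$ therefore errs with probability at least $3/8$ under one of the priors. Under that prior, $|\hat T-T(f_\xi)|\ge d_n/4$ with probability at least $1/4$. □

*Proof of* (ii). Since $\omega$ is nonincreasing, it suffices to bound $\omega(u)$ for $u=n^{1+2\varepsilon}$ with $0<\varepsilon\le1$. We may assume that $n$ is large and $\omega(u)\ge1/n$. Choose $k$ such that both $c_k^2$ and $\mu(\Lambda_k>u)$ are at least $\omega(u)/2$.

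On each interval of $\mathcal P_k$, the function $\Lambda_k$ is the reciprocal of the length. So $\{\Lambda_k>u\}$ is the union of the intervals shorter than $1/u$.

The set $\mathcal F$ contains the set $\mathcal F_k$ of step densities on $\mathcal P_k$ with values in $[a,b]$ and $\|f-1\|_2^2\le(1-c_1^{-2})c_k^2$. Permuting the intervals does not change the estimation problem on $\mathcal F_k$. We may thus suppose that the short intervals come first.

Apply Lemma 2 with
$$\tau=1,\qquad v=n^{1+\varepsilon},\qquad M=\lfloor\delta\,\omega(u)v\rfloor,$$
where $\delta\le1/2$ is a small constant. Note that $M\ge\delta n^\varepsilon-1$. Put $w=M/v$, so that $[0,w]$ is covered by short intervals.

Let $\bar f_\xi$ be obtained by averaging $f_\xi$ over each interval. Then $\|\bar f_\xi-1\|_2^2\le b^2w\le2b^2\delta c_k^2$, so $\bar f_\xi\in\mathcal F_k$ if $\delta$ is small. The difference $\bar f_\xi-f_\xi$ is bounded by $Cv/u$ and vanishes outside $[0,w+1/u]$. Hence
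$$|T(\bar f_\xi)-T(f_\xi)|\le Cn^{-\varepsilon}w .$$

Redrawing each observation uniformly in its interval turns a sample from $f_\xi$ into a sample from $\bar f_\xi$. Any estimator for $\mathcal F_k$ thus yields a randomized estimator for the family $(f_\xi)$. By Lemma 2, $R_n\ge(c-Cn^{-\varepsilon})w$. Since $w\ge\delta\omega(u)/2$, this proves (ii). □

*Proof of* (iii). We use the variable $t\in[0,\pi]$ with $x=\cos t$. Then $d\mu$ is proportional to $\sin^{D-1}t\,dt$.

Erdélyi, Magnus and Nevai (1994) show that, for a Jacobi weight $\varpi$ with exponents at least $-1/2$, the orthonormal polynomials satisfy $\sup_{i,x}\sqrt{1-x^2}\,\varpi(x)p_i^2(x)<\infty$. In our case this reads
$$p_i^2\,\sin^{D-1}t\le C\qquad\text{for all }i\text{ and }t.\tag{4.7}$$
For $D=1$ this gives B(0). For $D>1$, since $\mu(\sin t<y)\le Cy^D$, it gives $\mu(\Lambda_k>u)\le C(k/u)^{D/(D-1)}$, which is B($\theta$).

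As functions of $t$, the $p_i$ satisfy Gegenbauer's equation
$$(\sin^{D-1}t\;p_i')'=-\lambda_i\sin^{D-1}t\;p_i,\qquad\lambda_i=(i-1)(i+D-2),$$
and $p_i'(0)=p_i'(\pi)=0$. Integration by parts gives $\int h'p_i'\,d\mu=\lambda_i\int hp_i\,d\mu$ for Lipschitz $h$. So the functions $p_i'/\sqrt{\lambda_i}$, $i\ge2$, are orthonormal. By Bessel's inequality and $i^2\le4\lambda_i$,
$$\sum_{i\ge2}i^2\Big(\int hp_i\,d\mu\Big)^2\le4\int(h')^2\,d\mu.\tag{4.8}$$

Let $z(t)=\mu([0,t])$. This bijection maps $\mu$ to Lebesgue measure on $[0,1]$, so Lemma 2 applies to the densities $f_\xi\circ z$. Since $z(t)\ge ct^D$, we have $z'\le Cz^\theta$. Put $w=M/v$ and $h=f_\xi\circ z-1$. This function vanishes where $z>w$, and so
$$\int h^2\,d\mu\le C\tau^2w,\qquad\int(h')^2\,d\mu\le C\tau^2w\,(vw^\theta)^2 .$$
By (4.8) and Hölder's inequality, the coefficients of $f_\xi\circ z$ satisfy
$$\sum_{i\ge2}i^{2s}a_i^2\le C\tau^2w^{1+2s\theta}v^{2s}.\tag{4.9}$$
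As $a_1=1<c_1$, these densities belong to $\mathcal F$ when $\tau^2w^{1+2s\theta}v^{2s}\le\delta$, for a small constant $\delta\le1$.

Let $\rho_1=2s/(1+2s\theta)$, which is less than 1. Take
$$\tau=1,\qquad v=n^{1+\varepsilon},\qquad M=\lfloor\delta v^{1-\rho_1}\rfloor .$$
The densities belong to $\mathcal F$, and Lemma 2 gives $R_n\ge cn^{-(1+\varepsilon)\rho_1}$.

If $\phi(y)=|y-1|^\beta$, we can also take
$$M=v=\lceil n^{(1+\varepsilon)/(1+2s)}\rceil,\qquad\tau=\delta v^{-s}.$$
This gives $R_n\ge cn^{-(1+\varepsilon)\beta s/(1+2s)}$. Since $\varepsilon\in(0,1]$ is arbitrary, both assertions follow. □

## APPENDIX

**Preliminary estimators.** We first show that A2 fails on ellipsoids covered by our results. In the setting of Theorem 4(iii), let $\rho_1=2s/(1+2s\theta)<1$. We claim that for $1\le q<\infty$ and large $n$,
$$\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|_q^q\ge c\,n^{-\rho_1}.\tag{A.1}$$

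Take the densities $f_\xi\circ z$ with $\tau=1$, $v=n$, $M=\lfloor\delta n^{1-\rho_1}\rfloor$ and $\xi\in\{0,b-1\}^M$. They belong to $\mathcal F$ by (4.9). Suppose that $\xi$ and $\xi'$ differ only in coordinate $j$. The two laws of the sample agree on the event that cell $j$ is empty, which has probability $(1-1/n)^n\ge1/4$. On that cell, the integrals of the $q$th powers of the two errors add up to at least $2^{1-q}(b-1)^q\|g\|_q^q/n$. Averaging over $\xi$ and summing over $j$, as in Assouad's lemma, proves (A.1).

With $q=6$, (A.1) contradicts A2 for every $s<1/2$ and every $D\ge1$. Now take $q=3$, $D>1$ and $s=D/(2D+2)$, so that $\rho_1=1/2$. Then no estimator makes $E_f\int|\hat f-f|^3$ uniformly $o(n^{-1/2})$. This is the quantity which bounds the remainder of a second order expansion around $\hat f$. Corollary 1 nevertheless gives an efficient estimator on these ellipsoids.

In the other direction, (1.2) follows from the bias and variance bounds which one would use to check A2 for a projection estimator. Suppose that for some $\alpha>1/6$ there are integers $k(n)$ with
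$$c_{k(n)+1}=O(n^{-\alpha}),\qquad\big\|(\Lambda_{k(n)}/n)^{1/2}\big\|_q=O(n^{-\alpha})\quad\text{for all }2\le q<\infty .$$
Given a large $u$, let $n=\lceil u^{1/(4\alpha)}\rceil$. For $k>k(n)$ we have $c_k^2\le Cu^{-1/2}$. For $k\le k(n)$, Markov's inequality gives
$$\mu(\Lambda_k>u)\le C_q\,u^{-q(6\alpha-1)/(8\alpha)},$$
which is $O(u^{-1/2})$ for large $q$. So (1.2) holds. We do not claim that (1.2) follows from A2 for an arbitrary preliminary estimator, nor that it is necessary for every basis.
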